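# Exact Strategyproofness Squares the Sample Complexity of Learning Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In strategyproof classification, self-interested agents label the data from which a classifier is chosen. When the data is a random sample and the agents care about the underlying distribution, the known mechanisms are only approximately truthful, and exact truthfulness has been regarded as unattainable. We show that it is attainable when each agent's labels come from a halfspace, and we determine its price.

For a wide family of distributions in $\mathbb R^d$, including all isotropic log-concave ones, we give a mechanism that learns a halfspace to error $\epsilon$ from $\tilde O(d^2/\epsilon^2)$ points, and under which no lie is profitable on any sample. This is the square of the usual sample complexity. Over this family it is tight in both parameters, up to logarithmic factors: a matching lower bound holds for a generic density that is bounded away from zero. For a generic density, deterministic strategyproof mechanisms cannot learn at all. The uniform distribution is an exception, and there $O(d/\epsilon^4)$ points suffice.

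**Keywords:** Mechanism design, Classification, Sample complexity, Halfspaces.

## 1 Introduction

Suppose that a single expert labels a random sample, and wants the learned classifier to agree with her own on as much of the input space as possible. Although the learner wants the same thing, the expert may benefit from lying. For instance, let the learner place a threshold midway between the last negative point and the first positive one. If the expert's threshold lies at the end of a long gap in the sample, next to a short gap, she does better by flipping a label.

Meir, Procaccia and Rosenschein [15, Remark 3] identified this difficulty, which arises because labels reveal preferences only indirectly. They concluded that learning from samples cannot be strategyproof (SP), and turned to behavioral assumptions, such as that agents ignore gains smaller than $\epsilon$. Their argument uses an agent whose labels agree with no concept in the class. Yet for fixed datasets they also single out the *individually realizable* case, in which each agent's labels do come from the class. We ask whether realizable agents make exact strategyproofness compatible with learning from samples, and if so, how many samples it takes.

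### 1.1 Restrictions on the domain

As in [15], the agents share a known input distribution, there are no payments, and the output must belong to the concept class. We study homogeneous halfspaces under two restrictions. The agents are individually realizable, and the distribution is *regular*, meaning that the disagreement between two halfspaces is roughly proportional to the angle between them. Proposition 4.8 shows that neither restriction can simply be dropped.

### 1.2 Overview of our results

In Section 3 we construct an exactly SP mechanism for $n$ agents with expected risk at most $(2-\frac2n)r_{\min}+\epsilon$, where $r_{\min}$ is the optimal risk. It uses $\tilde O(d^2/\epsilon^2)$ points. Its main ingredient is a lottery over halfspaces that is accurate overall, but predicts with an exactly fair coin wherever the sample leaves the label in doubt.

In Section 4 we show that for a generic density *every* SP mechanism must toss such a coin, after a symmetrization. This rules out deterministic mechanisms. It also yields a lower bound of $\Omega(d^2/\epsilon^2)$ for randomized ones, which applies to regular distributions arbitrarily close to uniform. Under the uniform distribution itself, a different mechanism needs only $O(d/\epsilon^4)$ points.

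### 1.3 Related work

#### 1.3.1 Strategyproof learning

The closest work is [15], whose learning mechanism uses $\tilde O(d/\epsilon^2)$ points and allows arbitrary labels, but is not SP. The relaxation to approximate truthfulness comes from the regression model of Dekel, Fischer and Procaccia [6]. Tight ratios for classifying fixed datasets appear in [14], and Balkanski and Zhu [2] add side advice to both models. Exact strategyproofness in linear regression [4, 9] concerns agents who care only about their own data points. We know of no earlier exactly SP learner for halfspaces whose agents care about the entire distribution.

#### 1.3.2 Learning without incentives

With honest realizable labels, $\tilde O(d/\epsilon)$ points suffice [3], and $\Theta(d/\epsilon)$ is the right order for uniform and log-concave distributions [12, 1]. Declining to predict where consistent concepts disagree is the principle of reliable learning [17] and of perfect selective classification [8]. We borrow this principle, but our mechanisms must simulate abstention using halfspaces alone.

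#### 1.3.3 Elicitation

Lambert and Shoham [10] characterize the multiple-choice questions that payments can make truthful. Like theirs, our necessary conditions start from the indifference of an agent on the boundary between two answers. Echenique and Prasad [7] study incentive compatible learning of preferences, where the learner designs adaptive queries and implements one of the agent's choices.

## 2 Model and Notations

### 2.1 Halfspaces with multiple experts

Let $d\ge3$, let $S$ be the unit sphere in $\mathbb R^d$, and let $\sigma$ be the uniform distribution on $S$. Densities are taken with respect to $\sigma$. For $v\neq0$, put $c_v(z)=1$ if $v\cdot z\ge0$ and $c_v(z)=-1$ otherwise. The concept class is $\mathcal C=\{c_v\}$. Given a distribution $\mathcal D$ on $S$, write
$$\Delta(u,v)=\mathcal D(c_u\ne c_v),\qquad \mathrm{Band}(u,t)=\{z\in S:|u\cdot z|\le t\}.$$
Note that $c_u$ and $c_v$ agree outside $\mathrm{Band}(u,|u-v|)$.

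Agent $i$ has a private *type* $u_i\in S$ and a public weight $w_i$, with $\sum_iw_i=1$. Her risk is $R_i(c_v)=\Delta(u_i,v)$. The global risk is $R_I=\sum_iw_iR_i$, and $r_{\min}=\inf_{c\in\mathcal C}R_I(c)$.

Let $\phi(\theta)=\theta\ln(9/\theta)$, which is increasing and concave on $[0,\pi]$.

**Definition 2.1.** For $L\ge1$, $\mathcal D$ is *$L$-regular* if $\theta/L\le\Delta(u,v)\le L\phi(\theta)$ whenever the angle $\angle(u,v)$ equals $\theta$.

Densities bounded above and away from zero are regular. So are isotropic log-concave distributions, projected onto $S$, with an absolute constant $L$. Indeed, their planar marginals have densities that are bounded below near the origin and decay exponentially [13, 1].

### 2.2 Mechanism properties

A mechanism knows $\mathcal D$ and draws $X=(x_1,\dots,x_k)$ i.i.d. from it. Each agent reports a label vector in $\{\pm1\}^k$, and the mechanism returns a *lottery*, that is, a distribution over $\mathcal C$. Unlike [15], we allow lotteries with infinite support.

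**Definition 2.2.** A mechanism is *SP* if for every $X$, every agent $i$, every type $u_i$ and all reports of the others, the report $(c_{u_i}(x_j))_{j\le k}$ minimizes the expectation of $R_i$ over the lottery.

Our negative results need this only for almost every $X$.

Most of the analysis concerns one agent and a fixed $X$. If the report $y$ leads to the random output $c_V$, its *mean prediction* is $h_y(z)=\mathbb E\,c_V(z)$. Write $\langle h,c\rangle=\int hc\,d\mathcal D$ and $\|h\|=\int|h|\,d\mathcal D$. An agent of type $u$ who reports $y$ has risk
$$\tfrac12\big(1-\langle h_y,c_u\rangle\big).\tag{1}$$
We denote her risk under truthful reporting by $R_X(u)$, and set $R(u)=\mathbb E_XR_X(u)$. The *neutral lottery* draws $V\sim\sigma$, and has mean prediction $0$.

## 3 A Strategyproof Learning Mechanism

### 3.1 Safe lotteries

Fix $X$, and let $Y$ be the set of label vectors produced by concepts in $\mathcal C$. A lottery with mean prediction $g$ is *safe* for $y\in Y$ if $g(z)c(z)\ge0$ for all $z$ and all $c\in\mathcal C$ consistent with $y$. Safe lotteries become truthful once they are made equally informative.

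**Lemma 3.1.** *Suppose each $y\in Y$ has a safe lottery with mean prediction $g_y$, and let $b=\min_{y\in Y}\|g_y\|$. On a report $y\in Y$, use its lottery with probability $b/\|g_y\|$, where $0/0=0$. In all other cases use the neutral lottery. Then truthful reporting is optimal, and $R_X(u)=(1-b)/2$ for every $u$.*

*Proof.* Every report $y$ satisfies $\langle h_y,c_u\rangle\le\|h_y\|\le b$. For the truthful report, both inequalities are equalities. Now apply (1). ∎

A safe lottery must have mean prediction exactly zero wherever two consistent concepts disagree. We achieve this by perturbing a consistent halfspace, and occasionally returning a nearly opposite one.

**Lemma 3.2.** *For every $v\in S$ and $0<r\le1/d$ there is a random vector $V\ne0$ whose mean prediction $g$ satisfies:*

1. *$g=0$ on $\mathrm{Band}(v,r)$;*
2. *$g(z)c_v(z)\ge0$ for all $z$;*
3. *$\mathbb E\,\angle(V,v)\le5\sqrt{dr}$.*

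The construction appears in Appendix A.

### 3.2 A single agent

---
**Mechanism 1** The Equalized Safe Lottery Mechanism (**ESL**)

1. Let $r=r(X)$ be the supremum of the angles between two types that label $X$ identically.
2. If $r>1/(4d)$, return the neutral lottery.
3. For each $y\in Y$, choose a consistent $v_y\in S$ and take the lottery of Lemma 3.2 for $(v_y,r)$.
4. Respond to the report as in Lemma 3.1.
---

**Theorem 3.3.** *Mechanism 1 is SP for every $\mathcal D$. If $\mathcal D$ is $L$-regular and $k\ge2$, then for every type $u$,*
$$R(u)=O\!\left((L\ln k)^{3/2}\,\frac d{\sqrt k}\right).$$

*Proof.* Step 2 does not depend on the report. In Step 3, every concept consistent with $y$ agrees with $c_{v_y}$ outside $\mathrm{Band}(v_y,r)$. The lotteries are therefore safe, and Lemma 3.1 gives strategyproofness.

When $r\le1/(4d)$, Jensen's inequality gives
$$\|g_y\|=\langle g_y,c_{v_y}\rangle=1-2\,\mathbb E\,\Delta(V,v_y)\ge1-2L\phi(5\sqrt{dr}).$$
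Hence $R_X(u)\le L\phi(5\sqrt{dr})$.

The sets $\{c_u\ne c_v\}$ have VC dimension $O(d)$. By the $\epsilon$-net theorem [3], with probability at least $1-1/k$, every such set that misses $X$ has measure at most $Cd\ln k/k$, for an absolute constant $C$. In this event $r(X)\le\bar r:=CLd\ln k/k$. If $\bar r>1/(4d)$, the claimed bound is trivial. Otherwise $R(u)\le L\phi(5\sqrt{d\bar r})+1/k$, which has the claimed order. ∎

**Remark 1.** Suppose only that $\mathcal D$ has a density and that $\Delta(u,v)>0$ for distinct $u,v\in S$. By compactness, $\Delta$ and the angle are then uniformly equivalent, and the same proof gives $\sup_uR(u)\to0$. After appending a constant coordinate, this covers affine separators under any positive density on $\mathbb R^{d-1}$.

### 3.3 Multiple agents

For $n\ge2$ realizable agents, the **RRD** mechanism of [15, Theorem 4.9 and Appendix B.1] supplies probabilities $p_i$, depending only on the weights, such that $\sum_ip_iR_I(c_{u_i})\le(2-\frac2n)r_{\min}$.

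**Corollary 3.4.** *For every $L$-regular $\mathcal D$ and $\epsilon\in(0,1)$, there is an SP mechanism with expected global risk at most $(2-\frac2n)r_{\min}+\epsilon$ that samples*
$$k=O\!\left(L^3\,\frac{d^2}{\epsilon^2}\,\ln^3\frac{Ld}\epsilon\right)\quad\text{points.}$$

*Proof.* Select agent $i$ with probability $p_i$ and run Mechanism 1 on her report. This is SP, because the selection ignores the reports. The triangle inequality gives $R_I(c)\le R_I(c_{u_i})+R_i(c)$, and Theorem 3.3 bounds the expectation of the last term by $\epsilon$. ∎

## 4 Is the ESL Mechanism Optimal?

Lower bounds for one agent apply to any number of agents. Given an SP mechanism for $n$ agents, feed it $n$ copies of one report. The result is SP, since replacing the copies by the truthful report one at a time never raises the risk of the common type. Identical agents have $r_{\min}=0$, so no multiplicative factor can absorb the error. We therefore consider a single agent. Proofs omitted from this section appear in Appendix B.

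### 4.1 Generic distributions

Let $B(z,\rho)=\{z'\in S:|z'-z|<\rho\}$. We consider densities that have small bumps everywhere, possibly of tiny total mass.

**Definition 4.1.** A distribution $\mathcal D$ with a density is *spiky* if for every nonempty open $U\subseteq S$ and every integer $A\ge1$, there is a cap $B=B(z,\rho)\subseteq U$ with $\rho<1/A$ and
$$\mathcal D(B)>A\cdot\sup_{u\in S}\mathcal D\big(\mathrm{Band}(u,A\rho)\setminus B\big).$$

**Proposition 4.2.**

*(a) For each $a\in[0,1)$, the spiky densities form a dense $G_\delta$ set in the space of probability densities that are at least $a$, with the $L^1$ metric.*

*(b) There are $4$-regular spiky distributions arbitrarily close to $\sigma$ in total variation. They also satisfy $\mathcal D(\mathrm{Band}(u,t))=O_d(\phi(t))$ for all $u\in S$ and $t\le\pi$.*

The *cell* of a report $y$ is $K_y=\{u\in S:y_j\,u\cdot x_j>0\text{ for all }j\}$. A point $z$ is *undecided* for $y$ if the hyperplane $z^\perp$ meets $K_y$. The next lemma says that on undecided points, reversing all of the labels has no effect.

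**Lemma 4.3.** *Let $\mathcal D$ be spiky, let no two points of $X$ be parallel, and let the mechanism be SP. Then:*

1. *for every $y$, $h_y(z)=h_{-y}(z)$ for $\sigma$-almost every $z$ that is undecided for $y$;*
2. *the average $\bar R_X=\frac12\big(R_X(u)+R_X(-u)\big)$ does not depend on $u$.*

Since $\mathcal D$ has a density, the condition on $X$ holds almost surely.

### 4.2 Deterministic mechanisms

A mechanism is *universally SP* if it is a distribution over deterministic SP mechanisms. The mechanisms of [15] for fixed datasets have this property. For sampled data it is too much to ask.

**Theorem 4.4.** *If $\mathcal D$ is spiky, then every deterministic or universally SP mechanism satisfies $R(u)+R(-u)=1$ for all $u$.*

*Proof.* By averaging, it suffices to treat deterministic mechanisms. Fix $X$ as in Lemma 4.3 and a type $u$ in some cell $K_y$. Write $h_y=c_v$ and $h_{-y}=c_{v'}$, with $v,v'\in S$.

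The undecided points for $y$ form an open set containing $S\cap u^\perp$. Since $d\ge3$, this set contains a point $z\in v^\perp$. If $v\ne v'$, then every neighborhood of $z$ contains an open set on which $c_v\ne c_{v'}$, contradicting Lemma 4.3. Thus $u$ and $-u$ receive the same classifier, so $\bar R_X=1/2$. ∎

### 4.3 Randomized mechanisms

We next show that the square root in Lemma 3.2, including its dependence on $d$, is unavoidable.

**Lemma 4.5.** *There is an absolute constant $\gamma_0>0$ with the following property. For every $X$ there are a report $y$ and a type $u\in K_y$ such that any lottery whose mean prediction vanishes at almost all points undecided for $y$ satisfies*
$$\mathbb E\,\angle(V,u)\ge\gamma_0\min\{1,d/\sqrt k\}.$$

The proof has four steps:

(a) Some cell has volume radius of order $d/k$.

(b) By the Blaschke–Santaló inequality, that cell is wide in all but an exponentially small fraction of directions. Hence an averaged mean prediction is exponentially small on an interval.

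(c) Analytic continuation keeps this average small on an interval $\sqrt d$ times longer.

(d) Outputs near $u$ make the average large, so they must be offset by outputs far from $u$.

**Theorem 4.6.** *Let $\mathcal D$ be spiky, with $\Delta(u,v)\ge\angle(u,v)/L$ for all $u,v$. Then for every SP mechanism and every type $u$,*
$$\frac{R(u)+R(-u)}2\ge\frac{\gamma_0}L\min\Big\{1,\frac d{\sqrt k}\Big\}.$$
*In particular, under the $4$-regular distributions of Proposition 4.2, guaranteeing global risk $\alpha\,r_{\min}+\epsilon$ requires $k=\Omega(d^2/\epsilon^2)$, for any $n$, any $\alpha$ and any $\epsilon<\gamma_0/4$.*

*Proof.* Fix $X$ as in Lemma 4.3, and take $y$ and $u_0\in K_y$ from Lemma 4.5. With probability $1/2$, draw $V$ from the lottery for $y$. Otherwise, let $V$ be the negative of a draw from the lottery for $-y$. Almost everywhere, the mean prediction of $V$ is $(h_y-h_{-y})/2$. By Lemma 4.3 it vanishes at almost all undecided points. Therefore
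$$\bar R_X=\mathbb E\,\Delta(V,u_0)\ge\frac{\gamma_0}L\min\{1,d/\sqrt k\}.$$
Since $\bar R_X$ is the same for all types, taking the expectation over $X$ completes the proof. ∎

**Remark 2.** The quadratic dependence on $1/\epsilon$ needs both exact truthfulness and outputs in $\mathcal C$. With $\tilde O(d/\epsilon)$ points, any consistent learner has risk at most $\epsilon$ with high probability, and then no lie gains more than $\epsilon$. If arbitrary classifiers are allowed, we can instead apply Lemma 3.1 to the predictor that follows $c_{v_y}$ outside $\mathrm{Band}(v_y,r(X))$ and tosses a coin inside it. This is exactly SP, and has risk $O_d(\ln^2k/k)$ under the distributions of Proposition 4.2(b).

### 4.4 Improving the bound for the uniform distribution

Theorem 4.6 fails without spikiness. The next mechanism combines the averaging algorithm [19] with Gaussian noise, in the manner of outward rotation in semidefinite rounding [21]. It is essential that the normalization does not depend on the report.

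---
**Mechanism 2** The Noisy Averaging Mechanism (**NA**)

1. Let $Z=\max_{v\in S}\sum_j|v\cdot x_j|$ and $a_y=\frac1Z\sum_jy_jx_j$, so that $|a_y|\le1$.
2. Draw independent standard Gaussian vectors $\xi,\xi'\in\mathbb R^d$.
3. Return $c_V$, where $V=|\xi'|\,a_y+\sqrt{1-|a_y|^2}\;\xi$.
---

**Theorem 4.7.** *If $\mathcal D=\sigma$, then Mechanism 2 is SP, and $R(u)\le(d/k)^{1/4}$ for all $u$.*

*Proof.* Let $z\sim\sigma$ be a test point. Then $G=|\xi'|z$ is a standard Gaussian vector, and $\xi\cdot z$ is a standard Gaussian independent of $G$. Thus
$$V\cdot z=a_y\cdot G+\sqrt{1-|a_y|^2}\;\xi\cdot z\qquad\text{and}\qquad u\cdot G$$
are jointly Gaussian, with unit variances and correlation $a_y\cdot u$. By Sheppard's formula [20], their signs differ with probability $\arccos(a_y\cdot u)/\pi$. This is the risk of reporting $y$. Truthful labels maximize each term of $\sum_jy_j\,u\cdot x_j$, so the mechanism is SP.

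Let $N(v)=\sum_j|v\cdot x_j|$, whose expectation is the same for all $v\in S$. Symmetrization and contraction [11], with independent random signs $\varepsilon_j$, give
$$\mathbb E[Z-N(u)]\le2\,\mathbb E\Big|\sum_j\varepsilon_jx_j\Big|\le2\sqrt k.$$
Moreover, $Z\ge\int N\,d\sigma\ge k\sqrt{2/(\pi d)}$. Under truthful reporting $a_y\cdot u=N(u)/Z$, so $\mathbb E[1-a_y\cdot u]\le\sqrt{2\pi d/k}$. Since $\arccos t\le\frac\pi2\sqrt{1-t}$ on $[0,1]$, Jensen's inequality gives $R(u)\le\frac12(2\pi d/k)^{1/4}\le(d/k)^{1/4}$. ∎

### 4.5 Dropping the restrictions

The second part of the following proposition is a formal counterpart of [15, Remark 3].

**Proposition 4.8.** *In each of the following cases, every SP mechanism has expected risk at least $1/2$ for some agent whose labels come from $\mathcal C$. This holds for every $k$, even if arbitrary classifiers may be returned.*

*(a) Agents are realizable, $d=3$, and $\mathcal D$ is uniform on the circle $\{z\in S:z_3=1/2\}$.*

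*(b) $\mathcal D$ has a density, and strategyproofness is required for agents with arbitrary measurable labelings.*

## 5 Discussion

Table 1 collects the bounds. For realizable agents, exact truthfulness can replace the behavioral assumptions of [15] while keeping the approximation ratio $2-\frac2n$. Under the worst regular distribution, the cost is that the sample size is squared.

| Requirement | Distribution | Points needed for error $\epsilon$ |
|---|---|---|
| None | any | $\tilde O(d/\epsilon)$ [3] |
| SP | regular | $\tilde O(d^2/\epsilon^2)$ (Th. 3.3) |
| SP | regular and spiky | $\Omega(d^2/\epsilon^2)$ (Th. 4.6) |
| SP | uniform | $O(d/\epsilon^4)$ (Th. 4.7) |
| SP | a circle | impossible (Prop. 4.8) |
| Universally SP | spiky | impossible (Th. 4.4) |

Table 1: Summary of results for realizable agents.

### Future Work

We do not know the optimal rate for the uniform distribution or for other smooth densities, nor whether the logarithms in Theorem 3.3 are needed. Mechanism 1 relies on exact knowledge of $\mathcal D$, and we make no claim that either mechanism is computationally efficient. It would also be interesting to characterize the concept classes and distributions that admit exactly SP learning.

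## A Proofs of Section 3

**Proof of Lemma 3.2.** Let $N=\lfloor d/2\rfloor$ and $\ell=2N-1<d$. Let $\zeta$ consist of the first $d$ coordinates of a uniform unit vector in $\mathbb R^{2N+1}$. For each $z\in S$, the variable $\zeta\cdot z$ has density $\kappa(1-s^2)^{N-1}$ on $[-1,1]$, where $\kappa$ is a normalizing constant. Hence the mean prediction of $\pm(v+\rho\zeta)$ is $\pm F(v\cdot z/\rho)$, where
$$F(t)=2\kappa\int_0^t(1-s^2)_+^{N-1}\,ds$$
and $(\cdot)_+^0$ is the indicator of positivity. On $[-1,1]$, $F$ is an odd polynomial of degree $\ell$.

Define the nodes
$$s_0=\sqrt{r/d},\qquad s_i=\sin\frac{(2i-1)\pi}{2\ell}\quad(1\le i\le N).$$
They satisfy $s_0\le1/d<1/\ell\le s_1<\dots<s_N=1$. For $1\le i\le N$, put
$$\lambda_i=\frac{s_0}{s_i}\prod_{1\le j\le N,\ j\ne i}\frac{s_j^2-s_0^2}{s_j^2-s_i^2}.$$
By Lagrange interpolation in the variable $s^2$, every odd polynomial $P$ of degree at most $\ell$ satisfies
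$$P(s_0)=\sum_{i=1}^N\lambda_iP(s_i).\tag{2}$$
The sign of $\lambda_i$ is $(-1)^{i-1}$. This is also the value at $s_i$ of the odd polynomial $\sin(\ell\arcsin s)$, which has degree $\ell$. Therefore
$$\lambda:=\sum_i|\lambda_i|=\sin(\ell\arcsin s_0)\le\ell s_0\le\sqrt{dr}.$$

The lottery is
$$V=\begin{cases}v+(r/s_0)\zeta&\text{with probability }1/(1+\lambda),\\[2pt] (-1)^i\big(v+(r/s_i)\zeta\big)&\text{with probability }|\lambda_i|/(1+\lambda),\quad1\le i\le N.\end{cases}$$
It is almost surely nonzero. Its mean prediction is $H(v\cdot z)/(1+\lambda)$, where
$$H(t)=F(ts_0/r)-\sum_i\lambda_iF(ts_i/r).$$

*Property 1.* For $|t|\le r$, apply (2) to the polynomial that agrees with $F(ts/r)$ on $s\in[-1,1]$. This gives $H(t)=0$.

*Property 2.* Since $H$ is odd and Lipschitz, it suffices to show that $H'(t)\ge0$ for almost all $t>0$. Let $\psi(x)=(1-t^2x/r^2)_+^{N-1}$. Then $H'(t)$ is $2\kappa s_0/r$ times the error, at $s_0^2$, of interpolating $\psi$ at $s_1^2,\dots,s_N^2$. In terms of divided differences,
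$$H'(t)=\frac{2\kappa s_0}r\;\psi[s_0^2,\dots,s_N^2]\;\prod_{i=1}^N(s_0^2-s_i^2).$$
The product has sign $(-1)^N$. The distributional derivative $(-1)^N\psi^{(N)}$ is a nonnegative point mass, so $(-1)^N\psi[s_0^2,\dots,s_N^2]\ge0$. (This is the nonnegativity of B-splines [5].) Hence $H'(t)\ge0$.

*Property 3.* In the first branch, the perturbation has length at most $r/s_0=\sqrt{dr}\le1$, so $\angle(V,v)\le\frac\pi2\sqrt{dr}$. The other branches contribute at most $\pi\lambda\le\pi\sqrt{dr}$ to the expectation. ∎

## B Proofs of Section 4

### B.1 Generic distributions

**Proof of Proposition 4.2.** (a) For fixed $U$ and $A$, the condition in Definition 4.1 is open in $L^1$. To see that it is dense, write $\mathcal D=a\sigma+(1-a)\mathcal D'$. Move a fraction $\eta$ of $\mathcal D'$ to the uniform distribution on a cap $B\subseteq U$ of radius $\rho$. The cap now has mass at least $(1-a)\eta$, and no mass was added outside it. By absolute continuity, $\sup_u\mathcal D(\mathrm{Band}(u,A\rho))\to0$ as $\rho\to0$, so the condition holds for small $\rho$. Now apply Baire's theorem, with $U$ ranging over a countable base.

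(b) Let $(z_j)_{j\ge1}$ be dense in $S$. Put $\rho_j=e^{-j!}$ and $m_j=j!\,\rho_j$. Let $\sigma_j$ be uniform on $B_j=B(z_j,\rho_j)$, and let $\nu=\sum_jm_j\sigma_j$. We have $\sigma_j(\mathrm{Band}(u,t))=O_d(t/\rho_j)$, so for $t\le\pi$,
$$\nu(\mathrm{Band}(u,t))\le O_d(t)\sum_{j:\rho_j\ge t}j!+\sum_{j:\rho_j<t}m_j=O_d(\phi(t)).$$
Here each sum is within a constant factor of its largest term. That term is at most $\ln(9/t)$ in the first sum, and at most $\phi(t)$ in the second.

Set $\mathcal D=(1-\eta)\sigma+\eta\nu/\nu(S)$, which satisfies the stated bound on bands. Since $\sigma(c_u\ne c_v)=\angle(u,v)/\pi$, it is $4$-regular for all sufficiently small $\eta>0$. For fixed $A$, uniformly in $u$,
$$\mathcal D\big(\mathrm{Band}(u,A\rho_j)\setminus B_j\big)=O_{d,A}\Big(\rho_j\big(1+\sum_{i<j}i!\big)+\sum_{i>j}m_i\Big)=o(m_j).$$
On the other hand, $\mathcal D(B_j)\ge\eta m_j/\nu(S)$. Every nonempty open set contains infinitely many of the caps $B_j$, so $\mathcal D$ is spiky. ∎

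**Proof of Lemma 4.3.** Call $z\in S$ *good* if it is not in the span of at most two sample points, and each of the $2^k$ lotteries gives probability zero to the event $V\cdot z=0$. Almost every point is good, by Fubini's theorem and since $d\ge3$. By dominated convergence, every $h_y$ is continuous at every good point. Also, since $\mathcal D$ has a density, $\langle h,c_u\rangle$ is continuous in $u$ for bounded $h$.

*Part 1.* Fix a good point $z_0$. We show that $h_y(z_0)$ is the same for all cells $K_y$ that meet $z_0^\perp$. This suffices, because $K_{-y}=-K_y$.

The sample points induce distinct hyperplanes in $z_0^\perp$, a space of dimension at least $2$. Any two chambers of this arrangement are joined by a chain of adjacent chambers. We may therefore assume that $y$ and $y'$ differ only in coordinate $j$, and that some $u_0\in S\cap z_0^\perp$ satisfies $u_0\cdot x_j=0$ and $y_i\,u_0\cdot x_i>0$ for all $i\ne j$.

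Let $g=h_y-h_{y'}$. By strategyproofness, $\langle g,c_u\rangle$ is nonnegative on $K_y$ and nonpositive on $K_{y'}$. By continuity,
$$\langle g,c_u\rangle=0\quad\text{for all }u\in x_j^\perp\text{ near }u_0.\tag{3}$$

Suppose that $g(z_0)\ne0$, say $g(z_0)=2\gamma>0$. Choose $b\in x_j^\perp$ with $b\cdot z_0=1$. For $z$ near $z_0$ and small $\rho>0$, define
$$u_\pm=u_0+\frac{\pm2\rho-u_0\cdot z}{b\cdot z}\,b\ \in x_j^\perp .$$
These vectors tend to $u_0$ as $z\to z_0$ and $\rho\to0$. Hence there are an open neighborhood $U$ of $z_0$ and a number $\rho_0>0$ such that, for $z\in U$ and $\rho<\rho_0$,
$$g(z)\ge\gamma,\qquad b\cdot z\ge\tfrac12,\qquad\tfrac12\le|u_\pm|\le2,$$
and (3) applies to $u_\pm$.

Take an integer $A\ge\max\{16|b|,\,2/\gamma,\,1/\rho_0\}$, and let $B=B(z,\rho)\subseteq U$ be given by Definition 4.1. Since $u_\pm\cdot z=\pm2\rho$, we have $c_{u_+}-c_{u_-}=2$ on $B$. Since $|u_+-u_-|\le8|b|\rho$, the two concepts agree outside $E=\mathrm{Band}(u_+/|u_+|,A\rho)$. Using $|g|\le2$, we obtain
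$$0=\langle g,c_{u_+}-c_{u_-}\rangle\ge2\gamma\,\mathcal D(B)-4\,\mathcal D(E\setminus B)>0,$$
a contradiction.

*Part 2.* For $u\in K_y$, Equation (1) gives
$$R_X(u)+R_X(-u)=1-\tfrac12\langle h_y-h_{-y},c_u\rangle.$$
Two types in $K_y$ disagree only on undecided points. By Part 1, the sum is therefore constant on each cell. By strategyproofness, $R_X(u)=\min_y\frac12(1-\langle h_y,c_u\rangle)$, which is continuous in $u$. A continuous function on $S$ that takes finitely many values on a dense set is constant. ∎

### B.2 The lower bound

**Proof of Lemma 4.5.** Let $m=d-1\ge2$. Let $\omega_m\le(2\pi e/m)^{m/2}$ be the volume of the unit ball in $\mathbb R^m$. We use $k$ only as an upper bound on the number of sample points, so we may assume $k\ge m$. This does not change $\min\{1,d/\sqrt k\}$.

*(a) A large cell.* Identify $p\in\mathbb R^m$ with the direction of $(p,1)$. The sample induces at most $k$ affine hyperplanes in this chart. Add at most $k$ axis-parallel hyperplanes that divide $[-1,1]^m$ into $\lceil k/m\rceil^m$ equal cubes. Together they create at most $\sum_{i\le m}\binom{2k}i\le(2ek/m)^m$ regions. Some region thus meets the open unit ball in an open convex set $Q$ with
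$$\mathrm{vol}(Q)\ge\omega_mr^m,\qquad\mathrm{diam}(Q)\le\rho:=4e\sqrt m\,r,\qquad\text{where }r=\frac m{2ek}.$$
Let $K_y$ be the cell containing $Q$.

The Blaschke–Santaló inequality [18] provides a point $p_0\in Q$ for which the polar body
$$Q^\circ=\{\xi:\ \xi\cdot(p-p_0)\le1\text{ for all }p\in Q\}$$
satisfies $\mathrm{vol}(Q)\,\mathrm{vol}(Q^\circ)\le\omega_m^2$. Let $u$ be the direction of $(p_0,1)$.

The body $Q^\circ$ contains the ball of radius $1/\rho$, so its width in every direction is at least $2/\rho$. Given a hyperplane section of $Q^\circ$, form the cones over it with apexes at the farthest points of $Q^\circ$ on either side. Comparing their volume with that of $Q^\circ$ shows that the section has $(m-1)$-dimensional volume at most
$$\tfrac12m\rho\,\mathrm{vol}(Q^\circ)\le\tfrac12m\rho\,\omega_mr^{-m}.\tag{4}$$

*(b) Cancellation on an interval.* Let $V$ be a lottery as in the lemma, with mean prediction $h$, extended to nonzero vectors by scale invariance. When $V_d\ne0$, write $V=V_d\cdot(p_0+q,1)$ with $q\in\mathbb R^m$. Define
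$$\Lambda(t)=\sqrt{2/\pi}\int_0^te^{-s^2/2}ds,\qquad P_\pm(t)=\mathbb E\big[\mathbf 1\{\pm V_d>0\}\,\Lambda(t/|q|)\big],$$
with $\Lambda(t/0)=1$. Put $f=P_+-P_-$ and $W=P_++P_-$.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$, and let $z(\xi,t)=(\xi,\,t-p_0\cdot\xi)$. If $V_d\ne0$, then $V\cdot z(\xi,t)=V_d(q\cdot\xi+t)$. If $V_d=0$, this product does not depend on $t$. So for $t>0$ and almost every $\xi$,
$$\tfrac12\big[h(z(\xi,t))-h(z(\xi,-t))\big]=\mathbb E_V\big[\mathrm{sgn}(V_d)\,\mathbf 1\{|q\cdot\xi|\le t\}\big],\tag{5}$$
where outcomes with $V_d=0$ contribute zero. The expectation of (5) over $\xi$ is $f(t)$.

Let $\tau=\beta\sqrt m\,r$, where $\beta>0$ is a small absolute constant. If $t\le\tau$ and $\xi\notin\tau Q^\circ\cup(-\tau Q^\circ)$, then $\xi\cdot(p-p_0)$ takes both values $\pm t$ on $Q$. Both points $z(\xi,\pm t)$ are then undecided for $y$. The map $(\xi,t)\mapsto z(\xi,t)$ is a linear bijection, so (5) vanishes for almost all such pairs $(\xi,t)$.

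To bound the contribution of the remaining $\xi$, condition on $V$ and on the component of $\xi$ along $q$ (along any fixed direction if $q=0$). This determines the indicator in (5), and leaves a Gaussian on a hyperplane with density at most $(2\pi)^{-(m-1)/2}$. By (4), the conditional probability that $\xi\in\tau Q^\circ\cup(-\tau Q^\circ)$ is at most
$$(2\pi)^{-(m-1)/2}\,\tau^{m-1}m\rho\,\omega_mr^{-m}\le45\,m\,(\sqrt e\,\beta)^{m-1}\le e^{-5m}.$$
The last inequality holds for all $m\ge2$ once $\beta$ is small enough. It follows that
$$|f(t)|\le e^{-5m}\,W(t)\qquad(0<t\le\tau),\tag{6}$$
first for almost all such $t$, and then for all of them by continuity.

*(c) Extrapolation.* On the sector $\Sigma=\{t\in\mathbb C\setminus\{0\}:|\arg t|<\pi/4\}$ we have $|e^{-t^2/2}|\le1$. Integrate along a ray, using integration by parts on the portion beyond modulus $1$. This gives $|\int_0^te^{-s^2/2}ds|\le3\min\{1,|t|\}$. Since $\Lambda(s)\ge\frac23\min\{1,s\}$ for $s>0$, we get $|\Lambda(t)|\le4\Lambda(|t|)$. Hence $f$ is holomorphic on $\Sigma$, and $|f(t)|\le4W(|t|)$ there.

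Set $T=\sqrt m\,\tau=\beta m^2/(2ek)$. On the positive axis, $W$ is nonnegative, nondecreasing and concave. So for $t\in\Sigma$,
$$W(|t|)\le W(T)\max\{1,|t|/T\}\le W(T)\,|1+t/T|.$$
Thus $f(t)/(1+t/T)$ is bounded in modulus by $4W(T)$ on $\Sigma$. By (6), it is bounded by $e^{-5m}W(T)$ on the slit $(0,\tau]$.

We use the two-constants theorem [16]. It states that a holomorphic function bounded by $M_1$ on a domain, and by $M_0$ on a part of the boundary with harmonic measure $\omega$ at a given point, is bounded by $M_0^\omega M_1^{1-\omega}$ at that point.

The map $t\mapsto\sqrt{t^4-\tau^4}$ sends $\Sigma\setminus(0,\tau]$ conformally onto the right half-plane, and sends the two sides of the slit onto the segment between $\pm i\tau^2$. The harmonic measure of the slit at $T$ is therefore
$$\frac2\pi\arctan\frac{\tau^2}{\sqrt{T^4-\tau^4}}=\frac2\pi\arcsin\frac1m\ge\frac2{\pi m}.$$
Consequently $|f(T)|\le8e^{-10/\pi}W(T)\le\frac12W(T)$, which implies
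$$P_-(T)\ge\tfrac13P_+(T).\tag{7}$$

*(d) Conclusion.* Let $a=\mathbb E\,\angle(V,u)$. We may assume $a<\pi/16$. Since $|p_0|<1$, the type $u$ is within angle $\pi/4$ of the pole $(0,\dots,0,1)$. Thus $V_d<0$ implies $\angle(V,u)\ge\pi/4$, and so $P_-(T)\le4a/\pi$.

With probability at least $1/2$ we have $\angle(V,u)\le2a$. The chart is $7$-Lipschitz within angle $3\pi/8$ of the pole, so in this event $V_d>0$ and $|q|\le14a$. Hence $P_+(T)\ge\frac13\min\{1,T/(14a)\}$, and (7) gives
$$\frac{4a}\pi\ge\frac19\min\Big\{1,\frac T{14a}\Big\}.$$
Therefore $a=\Omega(\min\{1,\sqrt T\})=\Omega(\min\{1,d/\sqrt k\})$, with absolute constants. ∎

### B.3 Dropping the restrictions

**Proof of Proposition 4.8.** (a) The concepts induce every closed arc on the circle, as well as the two constant labelings. Fix a sample of distinct points, and an open gap $J$ between consecutive ones.

For $b\in J$, let the endpoint $a$ of the arc $[a,b]$ move backwards from $b$, once around the circle. The truthful reports form a sequence $y^0,\dots,y^k$ from all-negative to all-positive, and this sequence does not depend on $b$. Let $x$ be the sample point at which $y^{i-1}$ changes to $y^i$. Strategyproofness and continuity in $a$ give
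$$\langle h_{y^i}-h_{y^{i-1}},\,c_{[x,b]}\rangle=0\qquad\text{for all }b\in J.$$
Differentiating in $b$ shows that $h_{y^i}=h_{y^{i-1}}$ almost everywhere on $J$. Hence the all-negative and all-positive reports yield the same mean prediction almost everywhere on every gap. The risks of the two constant types thus sum to $1$.

(b) Since $\mathcal D$ has no atoms, there is a measurable map $\Psi$ from $S$ to a circle that takes $\mathcal D$ to the uniform distribution. The sample points almost surely have distinct images. Fix $u\in S$, and consider the labelings $c_u\cdot(c_{[a,b]}\circ\Psi)$. Repeat the argument of (a), with $\mathbb E[h_yc_u\mid\Psi]$ in place of $h_y$. It shows that the risks of the types $u$ and $-u$ sum to $1$. ∎
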